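# Gradient Descent Overfits on Standard Convex Losses: Sample Complexity via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization, gradient descent (GD) can require a number of samples linear in the dimension $d$. The known examples use purpose-built losses with one term for each of exponentially many codewords. We show that the phenomenon already occurs for standard losses. For support vector regression with the $\ell_1$ norm, and for structured SVMs on a chain with six labels, we construct explicit problems on which GD with $n$ samples has excess risk $d^{-o(1)}\min\{1,d/n\}$. Each example has size $d^{1+o(1)}$, and the bound matches the worst case over all convex Lipschitz losses up to the factor $d^{o(1)}$. We obtain constant excess risk for structured SVMs on trees in dimension $n^{2+o(1)}$, and for least absolute deviations regression in quasi-polynomial dimension. With the $\ell_2$ or $\ell_\infty$ norm in place of $\ell_1$, logarithmically many samples suffice. Our constructions use locally decodable codes, and we show that for sparse regression such codes are also necessary.

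## 1 Introduction

When a model has more parameters than there are training examples, its test error depends on the algorithm that fits it. Stochastic convex optimization (SCO) is one of the few settings in which this dependence can be analyzed sharply. For convex Lipschitz losses on the unit ball, one pass of stochastic gradient descent (SGD) over $n$ examples has excess risk $O(1/\sqrt n)$ in every dimension. Minimizing the empirical risk carries no such guarantee.

Shalev-Shwartz et al. (2010) showed that an empirical risk minimizer (ERM) may need $\Omega(\log d)$ examples, and Feldman (2016) raised this to $\Omega(d)$. The corresponding question for full-batch GD took longer. Amir, Koren and Livni (2021) proved an $\Omega(\log d)$ bound. Schliserman, Sherman and Koren (2024) obtained the first polynomial bound, $\Omega(\sqrt d)$, by making GD memorize its training set and then move towards one of Feldman's bad minimizers. Livni (2024) reached $\Omega(d)$, matching the upper bound of Carmon, Livni and Yehudayoff (2024) for arbitrary ERMs.

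The step from logarithmic to polynomial bounds came at a price. The losses behind the logarithmic bounds are short formulas, but their dimension is exponential in $n$. The losses behind the polynomial bounds have small dimension, but they are defined through exponentially many codewords. Some can be evaluated quickly by running a decoder (Feldman, 2016), yet none resembles a loss used for regression or classification. For generalized linear models, by contrast, GD has dimension-free guarantees (Amir, Livni and Srebro, 2022). It has therefore remained possible that the polynomial dependence is an artifact of allowing arbitrary convex functions.

In this work we show that it is not. We fix the loss to be a standard one and choose only the data distribution. The sample complexity of GD is still $d^{1-o(1)}$.

### 1.1 Our contributions

(i) **A nearly linear lower bound for standard losses.** For the loss $\max\{\|Xw-y\|_1-1,0\}$, and for the structured hinge loss on a chain with six labels, GD with step size $1/\sqrt T$ can have excess risk $d^{-o(1)}\min\{1,d/n\}$ (Theorem 1). To our knowledge this is the first super-logarithmic dimension lower bound for a standard 1-Lipschitz convex loss, for GD or for a worst-case ERM.

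(ii) **Constant excess risk.** GD can have excess risk $\Omega(1)$ for a structured SVM on a tree, with dimension and example size $n^{2+o(1)}$ (Theorem 2). The same holds for the plain loss $\|Xw-y\|_1$ in dimension quasi-polynomial in $n$ (Theorem 3).

(iii) **A characterization for sparse regression.** Suppose the rows of $X$ have $O(1)$ nonzero entries. Every efficiently encodable constant-query locally decodable code yields a problem on which GD overfits. Conversely, every such problem yields a constant-query locally decodable code (Theorem 4).

### 1.2 Main ideas and techniques

A bad ERM in the earlier constructions is a codeword that records the training set, and the loss of an example reads one bit of that record. A simple loss cannot search through all codewords. It can, however, add up many small local tests, and this is enough if the code is locally decodable.

GD must then reach the codeword, again with a simple loss. Earlier constructions use a lookup table indexed by all possible training sets. We instead make GD run the encoding circuit of the code. Full-batch GD on a single convex sum of hinges, each involving at most three coordinates, can evaluate any Boolean circuit and then amplify its output by a factor of order $\sqrt T$.

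### 1.3 Additional related work

**Generalization in SCO.** Bassily et al. (2020) determined the stability of nonsmooth GD. Further lower bounds concern general full-batch methods (Amir, Carmon, Koren and Livni, 2021), multi-pass SGD (Vansover-Hager et al., 2025), and best-case ERMs and long runs of GD (Burla and Livni, 2026). Schliserman and Koren (2024) embed hard SCO problems in vector-valued linear prediction, using a loss designed for that purpose. Assigning one loss to each message bit of a code is due to Feldman (2016).

**Locally decodable codes.** These codes were defined by Katz and Trevisan (2000). Briët, Dvir and Gopi (2017) characterized them by the failure of uniform convergence for smooth functions on the Boolean cube. That is the closest precedent for our connection, and the converse in Theorem 4 uses their theorem. It does not involve convexity, empirical minimizers or GD. Reading bits from a Reed–Muller codeword stored in a unit vector also appears in work on quantum advice (Raz, 2009; Aaronson, 2018).

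**Computation by gradient methods.** Chatziafratis, Roughgarden and Wang (2019) simulate circuits by online gradient descent on soft-margin SVMs, using an ordered sequence of examples as the program. Here there is one fixed objective, formed from an i.i.d. sample. Our amplifier turns oscillation into drift, as happens at the edge of stability (Ahn et al., 2023).

## 2 Problem setup and main results

Let $\mathbb B^d$ be the Euclidean unit ball and let $[t]_+=\max\{t,0\}$. A problem consists of a loss $f(w,z)$, convex and 1-Lipschitz in $w\in\mathbb R^d$, and a distribution over examples $z$. Given an i.i.d. sample $z_1,\dots,z_n$, write
$$F(w)=\mathbb E_z f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad F_*=\min_{w\in\mathbb B^d}F(w).$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Optimization algorithm.** GD starts at $w_1=0$, iterates
$$w_{t+1}=\Pi_W\Big[w_t-\frac\eta n\sum_{i=1}^n g(w_t,z_i)\Big],\qquad g(w,z)\in\partial_w f(w,z),$$
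and returns the average $w_{T,m}$ of the last $m$ of its $T$ iterates. We say that GD *fails at level $\varepsilon$* if, with probability at least $3/4$,
$$F(w_{T,m})-F_*\ge\varepsilon\quad\text{for all } m=1,\dots,T .$$
In our constructions, on this event the iterates stay inside $\mathbb B^d$ and the sampled losses are differentiable at every iterate. The lower bounds therefore hold for both $W=\mathbb B^d$ and $W=\mathbb R^d$, and for every subgradient oracle.

**Regression losses.** An example is a matrix $X$ with $d$ columns and a response vector $y$. The loss is
$$f(w,(X,y))=\big[\|Xw-y\|_p-\tau\big]_+,\qquad\text{where }\ \|X\|_{2\to p}:=\max_{\|w\|_2\le1}\|Xw\|_p\le1. \tag{1}$$
For $p=1$ and $\tau=0$ this is *least absolute deviations* (LAD). For $p=1$ and $\tau=1$ it is the insensitive loss of vector-valued support vector regression (Brudnak, 2006), which we call *$\ell_1$-SVR*.

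The *size* of an example is its number of nonzero entries. A problem with $p=1$ is *$q$-sparse* if every row of $X$ has at most $q$ nonzero entries and every column has $\ell_1$ norm at most $1/\sqrt d$. The column condition implies $\|X\|_{2\to1}\le1$.

**Structured SVM losses.** An example consists of a tree, a finite set of labels at each vertex, and a set of allowed label pairs on each edge. Each label at each vertex has a score that is affine in $w$. The loss is the largest total score of an allowed labeling, and we require it to be 1-Lipschitz. This is the form of the structured hinge loss on a tree-shaped Markov network (Taskar et al., 2003).

(To obtain nonnegative costs and a correct labeling of score zero, add a large constant to all scores, and then add one label of score zero that is allowed only next to itself. This changes the loss on $\mathbb B^d$ by a constant.)

The *size* counts labels, allowed pairs and nonzero coefficients. Dynamic programming evaluates the loss in time linear in the size. A *chain* is a tree that is a path.

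**Main results.** Let $\Lambda=\exp\big(C\sqrt{\log d\,\log\log d}\big)=d^{o(1)}$, with $C$ sufficiently large.

**Theorem 1.** *Let $d$ be sufficiently large, $n\ge1$, $T\ge\Lambda$ and $0<\eta\le1/\sqrt T$. There is an $\ell_1$-SVR problem in $\mathbb R^d$, with $F_*=0$ and examples of size at most $\Lambda d$, on which GD fails at level*
$$\frac1\Lambda\cdot\min\Big\{1,\frac dn\Big\}\cdot\eta\sqrt T .$$
*The same holds for a structured SVM on a chain with at most six labels per vertex.*

The next two theorems remove the factor $1/\Lambda$ at the cost of a larger dimension.

**Theorem 2.** *Let $n$ be sufficiently large, $T\ge n$ and $0<\eta\le1/\sqrt T$. There is a structured SVM problem on trees, with dimension and example size $n^{2+o(1)}$, on which GD fails at level $c\,\eta\sqrt T$.*

**Theorem 3.** *Let $n$ be sufficiently large, $T\ge n$ and $0<\eta\le1/\sqrt T$. There is an LAD problem, with dimension and example size at most $\exp(C\log^5 n\,\log T)$, on which GD fails at level $c\,\eta\sqrt T$.*

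A code $\mathcal C:\{\pm1\}^k\to\{\pm1\}^N$ is *$(q,b,\gamma)$-smooth* if each index $j$ has a randomized decoder with the following properties. It reads at most $q$ positions, non-adaptively. It reads any given position with probability at most $b/N$. For every message $x$, it outputs $x_j$ from $\mathcal C(x)$ with probability at least $\frac12+\gamma$. Up to the values of the constants, smooth codes are the same as $q$-query locally decodable codes (Katz and Trevisan, 2000).

**Theorem 4.** *Fix $q\ge2$.*

*(i) Suppose a $(q,b,\gamma)$-smooth code with $n$ message bits is computed by a circuit of size $G$. For every $T\ge CG\log G$ there is a $(q+1)$-sparse $\ell_1$-SVR problem in dimension $O(G^2\log G)$ on which GD, with $n$ samples and $\eta=1/\sqrt T$, fails at level $c$. Here $c$ and $C$ depend only on $q,b,\gamma$.*

*(ii) Suppose that on a $q$-sparse problem in $\mathbb R^d$, with any $\tau\ge0$, some learner maps $n$ samples to $\hat w\in\mathbb B^d$ with $\mathbb E[F(\hat w)-\widehat F(\hat w)]\ge\varepsilon$. Then there is a $(q,b,\gamma)$-smooth code with $\Omega(n)$ message bits and length $O(d)$. Here $b$, $\gamma$ and the implied constants depend only on $q,\varepsilon$.*

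Finally, the choice $p=1$ matters.

**Proposition 5.** *For the loss (1), the quantity $\mathbb E\sup_{w\in\mathbb B^d}(F(w)-\widehat F(w))$ is $O\big((\log(2d)/n)^{1/4}\big)$ if $p=2$. It is $O\big((\log(2Mn)/n)^{1/4}\big)$ if $p=\infty$ and $X$ has at most $M$ rows.*

**Discussion.** Take the standard tuning $T=n$, $\eta=1/\sqrt n$, with $n\ge\Lambda$. The averaged iterate then has empirical excess risk $O(1/\sqrt n)$. By Carmon et al. (2024), its population excess risk is $\widetilde O(d/n+1/\sqrt n)$ for every convex Lipschitz loss. Theorem 1 shows that the term $d/n$ is attained, up to a factor $d^{o(1)}$, on two standard losses. Taking $n=d$ rules out every sample complexity bound $O(d^{a}/\varepsilon^{a'})$ with $a<1$ for these losses, whatever the value of $a'$. SGD needs only $O(1/\varepsilon^2)$ samples on the same problems.

At constant accuracy, Theorem 2 gives the lower bound $d^{1/2-o(1)}$ for trees, and Theorem 3 gives $\exp(c\log^{1/6}d)$ for LAD.

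If projected GD with $\eta=1/\sqrt T$ fails at a constant level and $T$ is large, its averaged iterate satisfies the hypothesis of Theorem 4(ii). Known results on codes then give the following bounds at constant accuracy.

- For 2-sparse problems, $O(\log d)$ samples suffice (Kerenidis and de Wolf, 2004).
- For $q$-sparse problems, $\widetilde O(d^{1-1/q})$ samples suffice (Katz and Trevisan, 2000).
- For 4-sparse problems, no power of $\log d$ suffices, by the linear 3-query codes of Efremenko (2012).

A lower bound $d^{\Omega(1)}$ at constant sparsity and accuracy would yield constant-query locally decodable codes of polynomial length, whose existence is a long-standing open problem. Conversely, such codes with polynomial-size encoders would yield that lower bound.

Our results have limits. The losses are standard, but the distributions are worst-case and depend on $n$, $T$ and $\eta$. We do not know whether LAD has a polynomial lower bound, or whether the factor $1/\Lambda$ in Theorem 1 can be made constant in polynomial dimension.

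## 3 Overview of constructions and proof ideas

### 3.1 A preliminary: bad ERMs from codes

Suppose there are $k$ possible examples. Let $x_j=+1$ if example $j$ was sampled and $x_j=-1$ otherwise. Suppose also that a convex function $R_j$ is nonpositive at the codeword $\mathcal C(x)$ when $x_j=+1$, and large when $x_j=-1$. With the losses $[R_j]_+$, the codeword has zero training loss and large test loss. We call the functions $R_j$ a *reader* for the code.

### 3.2 Reading a code with a simple loss

In a Reed–Muller code, each index $j$ partitions the coordinates into blocks of size $q=d^{o(1)}$, and the product of the signs in every block is $x_j$. The reader only needs to detect this parity. A chain does so by tracking a running product.

An $\ell_1$ norm can also do so. A sum of absolute values can equal $t^2$ at multiples of $4$ and exceed $t^2$ in between. Apply this function to each Hadamard coefficient of a block and add the results. The quadratic parts sum to a constant by Parseval's identity, and the remainder reveals the parity.

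### 3.3 Memorizing and encoding the sample

As in Schliserman et al. (2024), the first step of GD writes the sample into the iterate. Afterwards the sampled readers contribute no gradient. Most of the sample consists of copies of one further example, whose loss is a sum of hinges. Each hinge represents one case of one gate of the encoding circuit. It becomes active when its inputs are ready, writes its output, and thereby switches itself off.

### 3.4 Making GD travel to the codeword

At this point the codeword is present only at the scale of one step. To enlarge it, each output bit starts an oscillation of a coordinate $o$ across a narrow valley of the form $[|o|-\mu v-\beta]_+$, with $\mu\approx1/\sqrt T$. Each crossing advances $v$ by about $\mu$ step lengths. The valley widens so slowly that the oscillation lasts for all $T$ steps, and $v$ moves by about $\sqrt T$ step lengths.

### 3.5 Additional adjustments for constant error

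A parity test loses a factor polynomial in $q$. For Theorem 2 we replace it by the sum-check protocol (Lund et al., 1992), whose prover strategies are labelings of a tree. For Theorem 3 we show that parity slightly changes an entropy. We amplify this change by tensor powers and random hashing, adapting a technique from statistical zero knowledge (Goldreich and Vadhan, 1999).

## 4 From codes to overfitting of GD

**Full construction.** We use circuits over $\{\pm1\}$ whose gates are arbitrary functions of one or two distinct nodes. The size counts all nodes, and the outputs are distinct nodes. The depth of a node is the length of the longest path to it from an input.

A code $\mathcal C:\{\pm1\}^k\to\{\pm1\}^N$ with $k\le N$ is *normal of depth $D$* if it has a circuit with at most $3N$ nodes in which every node feeds at most two gates, and every output has depth $D$ and feeds no gate. The following lemma is proved in Appendix A.

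**Lemma 6.** *If $\mathcal C$ has a circuit of size $G$ and depth $D_0\ge1$, then some repetition $(\mathcal C,\dots,\mathcal C)$ is normal, with length $O(GD_0\log G)$ and depth $O(D_0\log G)$.*

Fix a normal code and $T\ge2D+8$. There are $k+1$ examples. With $\rho=\frac1{16}\min\{1,k/n\}$, example $0$ has probability $1-\rho$, and each $j\in[k]$ has probability $\rho/k$. Let $\lambda_j$ be the fraction of the sample equal to $j$, and put $\lambda=\lambda_0$. For $j\in[k]$, let $x_j=+1$ if $\lambda_j>0$ and $x_j=-1$ otherwise.

Let $\mathcal E$ be the event that at most $\min\{n,k\}/4$ draws are nonzero. By Markov's inequality, $\Pr(\mathcal E)\ge3/4$. On $\mathcal E$ we have $\lambda\ge3/4$, and the unseen examples have total probability at least $3\rho/4$.

We define losses $\ell_0,\dots,\ell_k$ in a variable $u\in\mathbb R^{14N}$ and analyze unprojected GD with step size $1$. We then set
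$$w=\frac{\eta}{K\sqrt N}\,u,\qquad f(w,j)=\frac{\eta}{K^2N}\,\ell_j(u). \tag{2}$$
This maps the trajectory to that of GD on $f$ with step size $\eta$. Our losses $\ell_j$ will be $O(\sqrt N)$-Lipschitz and our iterates will have norm $O(\sqrt{NT})$. A large absolute constant $K$ therefore makes $f$ 1-Lipschitz and gives $\|w_t\|<1$.

For $j\in[k]$, $i\in[N]$, $\sigma\in\{\pm1\}$ and each circuit node $g$, the vector $u$ has the following coordinates:

- marks $a_{j,\sigma}$ and wires $b_{g,\sigma}$;
- latches $c_{i,\sigma}$ and oscillators $o_{i,\sigma}$;
- slacks $s_i$ and code coordinates $v_i$.

These number at most $14N$, and any remaining coordinates are unused. Identify the $j$-th input node with $j$, and write $\mathrm{out}(i)$ for the $i$-th output node. Let $\mu=1/(4\sqrt T)$ and $\beta\in[\frac14,\frac12]$. The loss $\ell_0$ is the sum, over all indices, of the terms
$$
\begin{aligned}
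&\text{(S)}&&\big[1-8s_i-\tfrac1{2n}a_{i,-}\big]_+,\\
&\text{(I)}&&\big[a_{j,\sigma}-\tfrac1{4n}-8b_{j,\sigma}\big]_+,\\
&\text{(G)}&&\Big[\textstyle\sum_{l=1}^{r}b_{g_l,\sigma_l}-8(r-1)-\tfrac12-8b_{g,\,g(\sigma_1,\dots,\sigma_r)}\Big]_+,\\
&\text{(K)}&&\big[b_{\mathrm{out}(i),\sigma}-\tfrac12-8c_{i,\sigma}-o_{i,\sigma}\big]_+,\\
&\text{(A)}&&2\big[o_{i,\sigma}-\sigma\mu v_i-\beta\big]_++2\big[-o_{i,\sigma}-\sigma\mu v_i-\beta\big]_+ .
\end{aligned}
$$
In (S), the mark is omitted when $i>k$. In (G), $g$ ranges over gates, $g_1,\dots,g_r$ with $r\in\{1,2\}$ are its inputs, and $(\sigma_1,\dots,\sigma_r)$ ranges over $\{\pm1\}^r$. Each hinge involves at most three coordinates. Each coordinate occurs in $O(1)$ hinges, with coefficients $O(1)$.

**Algorithm's dynamics.** Put $\alpha_t=2\lambda\mu[t-D-4]_+$. This sequence is nondecreasing, and the average of $[t-D-4]_+$ over $t\le T$ is at least $T/8$. Hence, on $\mathcal E$, every suffix average $\bar\alpha$ satisfies
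$$\sqrt T/25\le\bar\alpha\le\alpha_T\le\sqrt T/2. \tag{3}$$
In the next lemma, $\xi_t$ stands for the contribution of examples $1,\dots,k$, and $\xi_t^v$ is its part in the coordinates $v$.

**Lemma 7.** *Assume $\mathcal E$. Let $u_1=0$ and $u_{t+1}=u_t-\lambda\nabla\ell_0(u_t)+\xi_t$. Suppose that $\xi_1$ equals $\sigma\lambda_j$ at $a_{j,\sigma}$, lies in $[0,1]$ at each $s_i$, and vanishes at all other coordinates outside $v$. Suppose that $\xi_t$ vanishes outside $v$ for $t\ge2$. As long as no hinge (A) is evaluated at its kink, the following hold.*

*(i) No other hinge is at its kink, and all coordinates outside $v$ have absolute value at most $9$. For $t\ge2$, every slack is at least $6$ and every mark has absolute value at most $1$.*

*(ii) We have $v_{t+1}=v_t+\delta_t+\xi_t^v$ with $|\delta_{t,i}|\le4\mu$. If $|v_{t,i}|<\sqrt T$, then the hinges (A) of index $i$ are not at their kinks, and $\delta_{t,i}=(\alpha_{t+1}-\alpha_t)\,\mathcal C(x)_i$.*

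*Proof.* Say that a hinge *fires* at step $t$ if its argument is positive at $u_t$.

At step 1 the hinges (S) fire and all other arguments are negative. Afterwards
$$s_i\in[6,9],\qquad a_{j,+}=\lambda_j,\qquad a_{j,-}=\frac{\lambda}{2n}-\lambda_j .$$
Since $\lambda_j$ is zero or at least $1/n$, we have $a_{j,x_j}\ge\frac3{8n}$ and $a_{j,-x_j}\le0$. At step 2, therefore, the hinge (I) fires exactly for $\sigma=x_j$. It lowers its mark by $\lambda$ and sets $b_{j,x_j}=8\lambda$. All marks lie in $[-1,1]$, so the arguments of (S) are negative from step 2 on.

Call $b_{g,\sigma}$ the *correct* wire of $g$ if $\sigma$ is the value of $g$ on input $x$. We claim that incorrect wires stay at $0$. We also claim that the correct wire of a node of depth $e$ is $0$ until step $e+2$ sets it to $8\lambda$, and afterwards lies in $[6\lambda,8\lambda]\subset[4.5,8]$. The proof is by induction on the step.

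- A hinge (G) with an input wire equal to $0$ has argument at most $-\frac12$.
- When the correct input wires of a gate are first all set, the corresponding hinge has argument at least $4.5r-8(r-1)-\frac12>0$. It fires, sets the correct output wire to $8\lambda$, and lowers each input wire by $\lambda$.
- Once its output wire is set, a hinge (G) or (I) has argument at most $16-36<0$, so it never fires again.
- A hinge (K) has argument $-\frac12$ while its wire is $0$. For $\sigma=\mathcal C(x)_i$ it fires at step $D+3$, lowers its wire by $\lambda$, and sets $c_{i,\sigma}=8\lambda$ and $o_{i,\sigma}=\lambda$. Afterwards its argument is at most $8-48+1<0$.

Thus each wire is lowered at most twice, as claimed.

The last item uses that (A) preserves $|o_{i,\sigma}|\in\{0,\lambda\}$, which we now check. If both hinges of a pair fire, or neither does, then $o_{i,\sigma}$ is unchanged. This is always the case when $o_{i,\sigma}=0$. If $o_{i,\sigma}=\pm\lambda$ and exactly one fires, then $o_{i,\sigma}$ moves by $2\lambda$ towards the other side and changes sign. This proves (i).

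Each firing hinge (A) adds $2\lambda\sigma\mu$ to $v_i$, so $|\delta_{t,i}|\le4\mu$. If $|v_{t,i}|<\sqrt T$, then $0<\sigma\mu v_{t,i}+\beta<\frac34\le\lambda$. In that case exactly one hinge of the pair fires when $|o_{i,\sigma}|=\lambda$, none fires when $o_{i,\sigma}=0$, and neither is at its kink. The former case occurs exactly for $\sigma=\mathcal C(x)_i$ and $t\ge D+4$. This proves (ii). ∎

**Proof of the lower bound.** A *reader with gap $\gamma\in(0,1]$* for a code of length $N$ is a family of positively homogeneous convex functions $R_1,\dots,R_k$ on $\mathbb R^N$ such that, for all $x$,
$$R_j(\mathcal C(x))\le0\ \text{ if }x_j=+1,\qquad R_j(\mathcal C(x))\ge\gamma N\ \text{ if }x_j=-1 .$$
We use two kinds.

- In an *$\ell_1$ reader*, $R_j(v)=\|A_jv\|_1+\langle\phi_j,v\rangle$, where the columns of $A_j$ have $\ell_1$ norm at most $1$ and $\|\phi_j\|_\infty\le1$.
- In a *tree reader*, $R_j$ is the largest total score of an allowed labeling of a tree, and each total score is a linear form with coefficients in $[-1,1]$.

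Both kinds are 2-Lipschitz with respect to $\|\cdot\|_1$. Two tree functions can be added by joining their trees with an edge that allows all pairs, and chains can be joined end to end. Summing over the copies thus turns a reader for $\mathcal C$ into a reader of the same kind and gap for any repetition of $\mathcal C$.

**Proposition 8.** *Let $\mathcal C$ be normal of depth $D$, with an $\ell_1$ reader or a tree reader of gap $\gamma$. Let $T\ge\max\{2D+8,(600/\gamma)^2\}$ and $0<\eta\le1/\sqrt T$. Then there is an $\ell_1$-SVR problem or a structured SVM problem, respectively, in dimension $14N$ and with $F_*=0$, on which GD fails at level*
$$c\,\gamma\min\{1,k/n\}\,\eta\sqrt T.$$
*Its examples have size $O(N+\max_j\mathrm{size}(R_j))$. If the rows of the $A_j$ have at most $q$ nonzero entries, with $q\ge3$, the problem is $q$-sparse. If the $R_j$ are chains with four labels, the examples are chains with at most six.*

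*Proof.* We first flatten the reader near the origin. For a tree reader, let $\widetilde R_j=\max\{N,R_j\}$ and $\phi_j=0$. For an $\ell_1$ reader with $M$ rows, obtain $\widetilde R_j$ by replacing each absolute value $|t|$ with
$$\max\{|t|,N/M\}=\tfrac12|t-N/M|+\tfrac12|t+N/M| .$$
In both cases $R_j\le\widetilde R_j\le[R_j]_++N$, and $\widetilde R_j(v)=N+\langle\phi_j,v\rangle$ near $0$. Take $\beta=\frac14$ and define
$$\ell_j(u)=\Big[\widetilde R_j(v)-\sum_{i=1}^Ns_i-a_{j,+}+a_{j,-}\Big]_+,\qquad j\in[k]. \tag{4}$$
Let $u^\circ$ have all slacks equal to $8$ and all other coordinates $0$. Every loss is nonnegative and vanishes at $u^\circ$, so $F_*=0$.

*Trajectory.* Assume $\mathcal E$. At $u_1=0$ the bracket in (4) equals $N>0$. Hence $\xi_1=-\sum_{j\ge1}\lambda_j\nabla\ell_j(0)$ has the form required by Lemma 7. Its part $e=\xi_1^v$ satisfies $\|e\|_\infty\le\frac14$.

We show by induction that $v_t=\alpha_t\mathcal C(x)+e$ and $\xi_t=0$ for $t\ge2$. Given the first identity at time $t$, Lemma 7(i) shows that the bracket of each sampled $j$ is at most $N/2+N-6N+2<0$. Thus $\xi_t=0$. By (3) we have $\|v_t\|_\infty<\sqrt T$, so Lemma 7(ii) gives the first identity at time $t+1$.

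*Risk.* Let $\bar u$ be a suffix average and let $j$ be unseen. By (3),
$$\ell_j(\bar u)\ge\bar\alpha\gamma N-N/2-9N-2\ge N\big(\gamma\sqrt T/25-12\big)\ge\gamma N\sqrt T/50 .$$
The unseen examples have probability at least $3\rho/4$. Rescaling by (2) gives the stated level.

*Form of the loss: trees.* A hinge is a single vertex with two labels. An affine term can be added to all the scores at one vertex. To take the maximum with a constant, give every vertex one new label that is allowed only next to itself, and let the resulting labeling score that constant. These operations and sums express all the $\ell_j$. The maximum is taken twice in (4), which adds two labels.

*Form of the loss: regression.* Use $[t]_+=(|t|+t)/2$ and $\ell_0=[\ell_0]_+$. Every $\ell_j$, including $\ell_0$, then has the form
$$\big[\|Au-y\|_1+\langle\phi,u\rangle+\phi_0\big]_+,$$
where the column $\ell_1$ norms of $A$ and the entries of $\phi$ are $O(1)$, and $|\phi_0|=O(N)$. The open box $\|u\|_\infty<2\sqrt T$ contains the iterates, their averages and $u^\circ$. On this box, for each coordinate $l$,
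$$\phi[l]\,u[l]=\big|\,\phi[l]\,u[l]+2\sqrt T\,|\phi[l]|\,\big|-2\sqrt T\,|\phi[l]| .$$
We may therefore replace $\ell_j$ by a function $[\|A'u-y'\|_1-\tau']_+$, where $A'$ has column norms $O(1)$ and $\tau'=O(N\sqrt T)$. The new rows have one nonzero entry each.

After rescaling, the design matrix is $A'/(K\sqrt N)$ and the threshold is $\tau=\eta\tau'/(K^2N)$. For large $K$, the column norms are at most $1/\sqrt{14N}$ and $\tau\le1$. Adding a zero row with response $1-\tau$ makes the threshold exactly $1$. ∎

## 5 Overfitting in polynomial dimension: Proofs of Theorems 1 and 2

**Full construction.** Let $h,\kappa\ge2$, and let $q\ge2\kappa h$ be a power of two. Let $\mathbb F$ be the field with $q$ elements, and fix $H\subset\mathbb F$ of size $h$. Put $k=h^\kappa$ and identify $[k]$ with $H^\kappa$.

For a message $x$, let $P_x$ be the polynomial on $\mathbb F^\kappa$, of degree less than $h$ in each variable, with $P_x(j)=0$ if $x_j=+1$ and $P_x(j)=1$ if $x_j=-1$. Its table of values can be computed by interpolating one variable at a time. Each of the $\kappa$ rounds computes at most $q^\kappa$ field elements, each a fixed linear combination of $h$ earlier ones. This gives a circuit of size $q^{\kappa+O(1)}$ and depth $O(\kappa\log q)$.

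Fix an additive character $\chi:\mathbb F\to\{\pm1\}$ with $\chi(1)=-1$. Define $B(x)\in\{\pm1\}^{\mathbb F\times\mathbb F^\kappa}$ by
$$B(x)_{(t,y)}=\chi\big(P_x(y/t)\big)\ \text{ for }t\ne0,\qquad B(x)_{(0,y)}=1 .$$
The *blocks of $j$* are the sets $\{(t,y+tj):t\in\mathbb F\}$ for $y\in\mathbb F^\kappa$. They have size $q$ and partition the coordinates.

**Lemma 9.** *The product of the entries of $B(x)$ over any block of $j$ equals $x_j$.*

*Proof.* The product is $\chi\big(\sum_{t\ne0}P_x(j+ty)\big)$. The polynomial $t\mapsto P_x(j+ty)$ has degree less than $q-1$, so its values over $\mathbb F$ sum to zero. In characteristic two, the sum over $t\neq0$ is therefore $P_x(j)$. ∎

**Proof of Theorem 1.** Let $\mathcal C(x)$ consist of $B(x)$ followed by $q^{\kappa+1}$ ones, so that $N=2q^{\kappa+1}$. Write vectors in $\mathbb R^N$ as $(v,v')$, with both halves indexed by $\mathbb F\times\mathbb F^\kappa$. Below, $Q$ ranges over the $q^\kappa$ blocks of $j$.

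*A chain reader.* Define
$$R_j(v,v')=\sum_Q\Big(\max_{\sigma\in\{\pm1\}^Q:\ \prod_i\sigma_i=-1}\langle\sigma,v_Q\rangle-\Big(1-\frac2q\Big)\sum_{i\in Q}v'_i\Big).$$
This is a chain with four labels, which record $\sigma_i$ and the running product within the block. At $\mathcal C(x)$, by Lemma 9, each maximum is $q-2$ if $x_j=+1$ and $q$ otherwise. The gap is $1/q$.

*An $\ell_1$ reader.* Let $\mathcal H$ be the set of rows of the $q\times q$ Sylvester–Hadamard matrix. These rows are orthogonal, and each has an even number of entries $-1$. Choose one coordinate $i(Q)$ in each block, and define
$$R_j(v,v')=\frac1{q^3}\sum_Q\Big(\sum_{\sigma\in\mathcal H}\ \sum_{l=-q/4}^{q/4}\big|\langle\sigma,v_Q\rangle-4l\,v'_{i(Q)}\big|-\frac{q^2(q+5)}4\,v'_{i(Q)}\Big).$$
For even $t$ with $|t|\le q$,
$$\sum_{l=-q/4}^{q/4}|t-4l|=\frac{t^2}4+\frac{q(q+4)}4+\mathbf 1\{t\equiv2 \bmod 4\}.$$
For multiples of $4$ this is a sum of two arithmetic progressions, and the other case follows by linear interpolation.

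At $v=B(x)$, Lemma 9 shows that every $\langle\sigma,v_Q\rangle$ is $0\bmod4$ if $x_j=+1$, and $2\bmod4$ otherwise. By orthogonality, $\sum_\sigma\langle\sigma,v_Q\rangle^2=q^2$. So each term in large parentheses is $0$ if $x_j=+1$ and $q$ otherwise, and the gap is $1/(2q^3)$.

The nonzero column norms are $(q+2)/(2q^2)$ and $(q+4)/(4q)$, and the nonzero linear coefficients have size $(q+5)/(4q)$. All are at most $1$. Both readers have size $O(q^2N)$.

*Parameters.* By Lemma 6 there is an absolute constant $c_0$ such that a repetition of $\mathcal C$ is normal, with length at most $q^{\kappa+c_0}/14$ and depth $O(\kappa^2\log^2q)$. Given $d$, let
$$\kappa=\Big\lceil\sqrt{\log d/\log\log d}\,\Big\rceil,$$
let $q$ be the largest power of two with $q^{\kappa+c_0}\le d$, and let $h=\lfloor q/(2\kappa)\rfloor$. Both $\log q$ and $\kappa\log\kappa$ are $\Theta(\sqrt{\log d\log\log d})$, and
$$k\ge\Big(\frac q{4\kappa}\Big)^\kappa\ge\frac d{(2q)^{c_0}(8\kappa)^\kappa}.$$
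Thus $d/k$, $1/\gamma$ and the depth are all at most $\exp(O(\sqrt{\log d\log\log d}))$. Apply Proposition 8 and pad with unused coordinates to reach dimension $d$. ∎

**Proof of Theorem 2.** Now let $\mathcal C(x)$ consist of the entries $\chi(aP_x(y))$, for $y\in\mathbb F^\kappa$ and $a\in\mathbb F$, followed by $q^{\kappa+1}$ ones. Again $N=2q^{\kappa+1}$, the same circuit bounds hold, and we write vectors as $(v,v')$.

The reader $R_j$ uses the complete $q$-ary tree whose vertices at depth $l\le\kappa$ are the points of $\mathbb F^l$.

- A vertex at depth $l<\kappa$ is labeled by a univariate polynomial of degree less than $h$. Its *claim* is the value of this polynomial at $j_{l+1}$.
- A leaf is labeled by an element of $\mathbb F$, which is its claim.
- The root must have claim $1$. The claim of a child $(y,t)$ must equal the value at $t$ of the polynomial at $y$.
- A leaf $y$ with label $e$ scores $\sum_a\chi(ae)v_{y,a}$. The root scores $-\frac12\sum_iv'_i$, and all other scores are zero.

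All coefficients of a total score lie in $[-1,1]$. Call the claim at $y\in\mathbb F^l$ *true* if it equals $P_x(y,j_{l+1},\dots,j_\kappa)$. At $\mathcal C(x)$, a leaf scores $q$ if its claim is true and $0$ otherwise.

If $x_j=-1$, label each internal vertex $y$ by $t\mapsto P_x(y,t,j_{l+2},\dots,j_\kappa)$. All claims are then true, so $R_j(\mathcal C(x))=N/4$.

If $x_j=+1$, the claim at the root is false. A vertex with a false claim carries a polynomial different from $t\mapsto P_x(y,t,j_{l+2},\dots,j_\kappa)$, so fewer than $h$ of its $q$ children have true claims. Hence at most a fraction $\kappa h/q\le\frac12$ of the leaves are true, and $R_j(\mathcal C(x))\le0$. The gap is $\frac14$.

Take $h=\lceil\log n/(\log\log n)^2\rceil$, $\kappa=\lceil\log n/\log h\rceil$ and $2\kappa h\le q<4\kappa h$. Then $k\ge n$ and $\log q=(2+o(1))\log h$, so $q^{\kappa+O(1)}=n^{2+o(1)}$. Each vertex has at most $q^h=n^{o(1)}$ labels. Lemma 6 and Proposition 8 finish the proof. ∎

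## 6 Least absolute deviations: Proof of Theorem 3

LAD has no outer hinge to switch off the sampled readers. We need a reader that is nearly zero by itself on the sampled examples, and we must control its remaining gradient.

**Full construction.** The following lemma is proved in Appendix B.

**Lemma 10.** *Let $\kappa\ge2$, $k=2^\kappa$ and $0<\zeta\le\frac1{20}$. There is a normal code $\mathcal C:\{\pm1\}^k\to\{\pm1\}^N$ of depth $O(\log^2N)$, with $\log N=O(\kappa^5\log(1/\zeta))$, and for each $j$ a list of $N^{O(1)}$ vectors, such that a uniformly random vector $\psi$ from list $j$ satisfies $\mathbb E\,\psi\psi^\top\preceq I/N$ and, for all $x$,*
$$\mathbb E|\langle\psi,\mathcal C(x)\rangle|\le2\zeta\ \text{ if }x_j=+1,\qquad\mathbb E|\langle\psi,\mathcal C(x)\rangle|\ge\tfrac16\ \text{ if }x_j=-1 .$$

Apply it with $\kappa=\lceil\log_2n\rceil$ and $\zeta=c_1T^{-3/2}$, where $c_1$ is a small absolute constant fixed below. Then $\log N=O(\log^5n\log T)$. Since $T\ge n$ is large, $T\ge\max\{2D+8,600^2\}$.

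Use the distribution and the loss $\ell_0$ of Section 4. Here $k\ge n$, so $\rho=\frac1{16}$. For $j\in[k]$, with $\psi$ drawn from list $j$, define
$$\ell_j(u)=\big[1-s_j-a_{j,+}+a_{j,-}\big]_++\Phi_j(v),\qquad\Phi_j(v)=N\,\mathbb E\big[|\langle\psi,v\rangle|-\theta\big]_+ .$$
All losses are nonnegative and vanish at the point $u^\circ$ from the proof of Proposition 8.

We choose $\beta\in[\frac14,\frac12]$ and $\theta\in[\sqrt T/600,\sqrt T/300]$ so as to avoid kinks. Away from kinks, the gradients of the $\ell_j$ lie in a finite set that does not depend on $\beta$ or $\theta$. The frequencies $\lambda_j$ also take finitely many values. So the points reachable from $0$ by at most $T$ steps along such gradients lie in a finite set independent of $\beta$ and $\theta$. Choose $\beta$ and $\theta$ so that no point of this set lies on a kink of (A) or of any $\Phi_j$.

**Algorithm's dynamics.** Assume $\mathcal E$. The first hinge of $\ell_j$ fires at step 1. From then on its argument is at most $1-6+2<0$, by Lemma 7(i). So Lemma 7 applies at every step.

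**Lemma 11.** *On $\mathcal E$, the error $e_t=v_t-\alpha_t\mathcal C(x)$ satisfies $\|e_t\|^2\le N$ for all $t\le T$.*

*Proof.* Put $g_t=\sum_{j\ge1}\lambda_j\nabla\Phi_j(v_t)$. By Lemma 7(ii) and (3), we have $e_{t+1}=e_t-g_t+r_t$, where
$$|r_{t,i}|\le6\mu\cdot\mathbf 1\{|e_{t,i}|\ge\sqrt T/2\}\le3|e_{t,i}|/T .$$

Let $j$ be sampled. By Lemma 10 and (3), $\mathbb E|\langle\psi,\alpha_t\mathcal C(x)\rangle|\le\zeta\sqrt T$. Convexity gives
$$\langle\nabla\Phi_j(v_t),e_t\rangle\ge\Phi_j(v_t)-\Phi_j(\alpha_t\mathcal C(x))\ge-N\zeta\sqrt T .$$
The Cauchy–Schwarz inequality and $\mathbb E\psi\psi^\top\preceq I/N$ give $\|\nabla\Phi_j(v_t)\|^2\le N\Pr(|\langle\psi,v_t\rangle|>\theta)$. On that event, either $|\langle\psi,\alpha_t\mathcal C(x)\rangle|$ or $|\langle\psi,e_t\rangle|$ exceeds $\theta/2$. By Markov's inequality,
$$\|\nabla\Phi_j(v_t)\|^2\le\frac{2N\zeta\sqrt T}\theta+\frac{4\|e_t\|^2}{\theta^2}\le C\Big(N\zeta+\frac{\|e_t\|^2}T\Big).$$

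Since $\sum_{j\ge1}\lambda_j\le1$, both estimates also hold for $g_t$. Therefore, for an absolute constant $C_1$,
$$\|e_{t+1}\|^2\le\Big(1+\frac1T\Big)\|e_t-g_t\|^2+(1+T)\|r_t\|^2\le\Big(1+\frac{C_1}T\Big)\|e_t\|^2+C_1N\zeta\sqrt T .$$
As $e_1=0$, we get $\|e_t\|^2\le C_1\exp(C_1)N\zeta T^{3/2}$. This is at most $N$ once $c_1\le\exp(-C_1)/C_1$. ∎

**Proof of the lower bound.** A suffix average has code coordinates $\bar\alpha\mathcal C(x)+\bar e$ with $\|\bar e\|^2\le N$, so $\mathbb E|\langle\psi,\bar e\rangle|\le1$. For unseen $j$, Lemma 10 and (3) give
$$\ell_j(\bar u)\ge N\big(\bar\alpha/6-1-\theta\big)\ge N\sqrt T/600 .$$
The unseen examples have probability at least $3/64$. After rescaling by (2), the excess risk is at least $c\,\eta\sqrt T$.

It remains to write the losses in LAD form. We have $[t]_+=(|t|+t)/2$ and
$$[|t|-\theta]_+=\tfrac12|t-\theta|+\tfrac12|t+\theta|-\theta .$$
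Also $N\,\mathbb E|\langle\psi,v\rangle|\le\sqrt N\|v\|$. So for large $K$, each rescaled loss equals $\|Xw-y\|_1+\langle\phi,w\rangle$ plus a constant, with $\|X\|_{2\to1}\le\frac12$ and $\|\phi\|\le\frac12$. On $\mathbb B^d$ the linear term equals $|\langle\phi,w\rangle+1|-1$, which is one more row. Additive constants affect neither the iterates nor the excess risk. This proves Theorem 3. ∎

## 7 Sparse regression and local decoding: Proof of Theorem 4

**From codes to overfitting.** Fix $j$. Let $p_{Q,\sigma}$ be the probability that its decoder reads the set $Q$, multiplied by the probability that it then outputs $-1$ on seeing $\sigma\in\{\pm1\}^Q$. Append $N$ ones to the code, and define
$$R_j(v,v')=\sum_{i=1}^N\Big(\sum_{Q,\sigma}p_{Q,\sigma}\big[\langle\sigma,v_Q\rangle-(|Q|-1)v'_i\big]_+-\tfrac12v'_i\Big).$$
At a codeword, each hinge is the indicator of $v_Q=\sigma$. So $R_j$ equals $N\big(\Pr(\text{output}=-1)-\frac12\big)$, which is at most $0$ if $x_j=+1$ and at least $\gamma N$ otherwise.

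The absolute values of the coefficients of any one variable sum to at most $(b+q+1)2^q$. Dividing by this number and using $[t]_+=(|t|+t)/2$ gives an $\ell_1$ reader with constant gap, whose rows have at most $q+1$ nonzero entries. Lemma 6, with $D_0\le G$, and Proposition 8 prove part (i).

**From overfitting to codes.** A function on $\{\pm1\}^N$ is *1-smooth* if, for each variable, the Fourier coefficients of the monomials containing it have total absolute value at most $1/N$. We use the following result.

> **Theorem** (Briët, Dvir and Gopi, 2017, Theorems 1.4 and 1.9). If i.i.d. random 1-smooth functions $f_1,\dots,f_n$ of degree at most $q$ on $\{\pm1\}^N$ satisfy $\mathbb E\big\|\frac1n\sum_i(f_i-\mathbb Ef_i)\big\|_\infty\ge\epsilon$, then there is a $(q,O(q/\epsilon),\Omega(\epsilon))$-smooth code of length $N$ with $\Omega(\epsilon^2n/\log(1/\epsilon))$ message bits.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Symmetrization and the contraction inequality turn the hypothesis of part (ii) into
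$$\mathbb E\sup_{w\in\mathbb B^d}\frac1n\sum_i\sigma_i\big(\|X_iw-y_i\|_1-\|y_i\|_1\big)\ge\frac\varepsilon2 . \tag{5}$$
Put $M=12/(\varepsilon\sqrt d)$ and $\varepsilon'=\varepsilon^2/(144q)$. We make three changes.

1. Clip the coordinates of $w$ to $[-M,M]$. This moves $w$ by at most $1/M$ in $\ell_1$.
2. Round them towards zero to multiples of $\varepsilon/(12\sqrt d)$. They now lie in a grid $\mathcal G$ of size $O(1/\varepsilon^2)$.
3. In each row $a$ of $X$, set to zero the entries of absolute value below $\varepsilon'\|a\|_1$. Call the new row $a'$.

By the column bound, each of the first two changes alters $\|Xw-y\|_1$ by at most $\varepsilon/12$. The third alters it by at most $q\varepsilon'M\sum_a\|a\|_1\le\varepsilon/12$, because $\sum_a\|a\|_1\le\sqrt d$. So (5) holds for the modified rows, with the supremum over $\mathcal G^d$ and with right-hand side $\varepsilon/4$.

Encode $w\in\mathcal G^d$ by $N=d|\mathcal G|$ signs, where $\omega_{l,e}=+1$ exactly when $w_l=e$. A row $a'$ with support $Q$ and response $y_a$ contributes the polynomial
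$$\sum_{e\in\mathcal G^Q}\big(|\langle a',e\rangle-y_a|-|y_a|\big)\prod_{l\in Q}\frac{1+\omega_{l,e_l}}2 .$$
It has degree at most $q$, and its Fourier coefficients have total absolute value at most $|\mathcal G|^qM\|a\|_1$.

The rows with $a'_l\ne0$ satisfy $\sum\|a\|_1\le1/(\varepsilon'\sqrt d)$. In the sum over rows, the monomials containing a given variable therefore have total weight at most $|\mathcal G|^qM/(\varepsilon'\sqrt d)\le K'/N$, where $K'$ depends only on $q$ and $\varepsilon$.

Multiply the polynomial of example $i$ by $\sigma_i/K'$. The resulting functions are i.i.d., have mean zero and are 1-smooth. The quoted theorem applies with $\epsilon=\varepsilon/(4K')$ and proves part (ii). ∎

## Appendix A. Proof of Lemma 6

Route the value of each node through a binary tree of copy gates to the gates that use it, and to a new output node if it is an output. This gives fan-out at most two, size $O(G)$ and depth $O(D_0\log G)$. Extend the outputs by chains of copy gates until they have equal depth. The size is now $G_1=O(GD_0\log G)$.

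Let $J$ be the least power of two with $JN\ge G_1$, and attach to each output a complete binary tree of copy gates with $J$ leaves. The new circuit computes the $J$-fold repetition. It has $JN\le2G_1$ outputs, at most $G_1+2JN\le3JN$ nodes, and depth $O(D_0\log G)$. Finally, $k\le G_1\le JN$. ∎

## Appendix B. Proof of Lemma 10

Use the code $B$ of Section 5 with $h=2$ and $4\kappa\le q<8\kappa$. Its length is $N_0=q^{\kappa+1}$. Fix $j$.

**Step 1: parity changes an entropy.** Choose a uniformly random block $Q$ of $j$ and a uniformly random $\sigma\in\{\pm1\}^Q$ with product $+1$. Let $\varphi$ equal $\sigma/\sqrt q$ on $Q$ and $0$ elsewhere. Then $\|\varphi\|=1$ and $\mathbb E\varphi\varphi^\top=I/N_0$.

Let $S$ and $\Pi$ be the sum and the product of $q$ independent uniform signs. By Lemma 9, $Y=\langle\varphi,B(x)\rangle^2$ is distributed as $S^2/q$ conditioned on $\Pi=x_j$. In particular $\mathbb EY=1$. Let $E_\pm\in[0,\log q]$ be the value of $\mathbb E[Y\log Y]$ when $x_j=\pm1$.

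We use a cosine representation, as Li, Wang and Woodruff (2020) do for $|t|^p$:
$$t^2\log t^2=4\int_0^\infty\frac{\cos(st)-1+t^2(1-\cos s)}{s^3}\,ds .$$
To verify it for $t\ne0$, restrict the integral to $s\ge\epsilon$. A change of variables turns it into $t^2\int_\epsilon^{\epsilon|t|}(1-\cos s)s^{-3}\,ds$, which tends to $\frac12t^2\log|t|$ as $\epsilon\to0$.

Since $4$ divides $q$, we have $\mathbb E\,\Pi=\mathbb E[\Pi S^2]=0$ and $\mathbb E[\Pi\cos(sS)]=\sin^qs$. Hence
$$\Gamma:=E_+-E_-=\frac2q\,\mathbb E[\Pi S^2\log S^2]=\frac8q\int_0^\infty\frac{\sin^qs}{s^3}\,ds\ge q^{-3/2}.$$
For the last step, the integrand is nonnegative, and it is at least $\frac1{16}$ when $|s-\pi/2|\le1/\sqrt q$.

**Step 2: tensor powers.** Let $r=\lceil Cq^3\log^2q\,\log(1/\zeta)\rceil$, $\mathcal C(x)=B(x)^{\otimes r}$ and $N=N_0^r$. Let $\Psi$ be the tensor product of $r$ independent copies of $\varphi$, and put $U=\langle\Psi,\mathcal C(x)\rangle$. Then $\mathbb E\Psi\Psi^\top=I/N$, and $U^2=Y_1\cdots Y_r$ has mean $1$.

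Reweight the probability measure by $U^2$. Under the new measure the variables $\log Y_l$ are i.i.d., have mean $E_{x_j}$, and lie in $[-\log q,\log q]$. By Hoeffding's inequality, for large $C$ the event $|\log U^2-rE_{x_j}|>r\Gamma/4$ has reweighted probability at most $\zeta^2$. We also have $\exp(r\Gamma/4)\ge2/\zeta^2$. With $L=\lceil\exp(r(E_++E_-)/2)\rceil$, it follows that
$$\mathbb E\big[U^2;\,U^2<L/\zeta^2\big]\le\zeta^2\ \text{ if }x_j=+1,\qquad\mathbb E\big[U^2;\,U^2>L\big]\le\zeta^2\ \text{ if }x_j=-1. \tag{6}$$

**Step 3: hashing.** Let $Z=L^{-1/2}\sum_{l=1}^L\epsilon_l\Psi_l$, with independent uniform signs $\epsilon_l$ and independent copies $\Psi_l$ of $\Psi$. Then $\mathbb EZZ^\top=I/N$ and $\langle Z,\mathcal C(x)\rangle=L^{-1/2}\sum_l\epsilon_lU_l$.

Suppose $x_j=+1$. By (6), the part of this sum with $U_l^2<L/\zeta^2$ has second moment at most $\zeta^2$. The rest has expected absolute value at most
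$$\sqrt L\;\mathbb E\big[|U|;\,|U|\ge\sqrt L/\zeta\big]\le\zeta\,\mathbb EU^2=\zeta .$$
Thus $\mathbb E|\langle Z,\mathcal C(x)\rangle|\le2\zeta$.

Suppose $x_j=-1$, and let $V$ be the part with $U_l^2\le L$. Then $1-\zeta^2\le\mathbb EV^2\le1$ and $\mathbb EV^4\le3+\mathbb E[U^4;U^2\le L]/L\le4$. Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$. The rest has second moment at most $\zeta^2$, so
$$\mathbb E|\langle Z,\mathcal C(x)\rangle|\ge\tfrac12(1-\zeta^2)^{3/2}-\zeta\ge0.44 .$$

**Step 4: a short list.** We have $\|Z\|^2\le L\le2N$, and both $k$ and $1/\zeta$ are at most $N$. Draw $N^{C}$ independent copies of $Z$. By Hoeffding's inequality and a union bound, with positive probability both of the following hold:

- For all $2^k$ messages, the empirical mean of $|\langle Z,\mathcal C(x)\rangle|$ is within $\zeta$ of its expectation.
- Every entry of the empirical second moment matrix is within $1/N^2$ of its expectation, so this matrix is at most $2I/N$.

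Halving the sampled vectors gives a list that satisfies the three required inequalities.

Finally, $\log N=r(\kappa+1)\log q=O(\kappa^5\log(1/\zeta))$. Each entry of $\mathcal C$ is a product of $r$ entries of $B$, so $\mathcal C$ has a circuit of size $N^{O(1)}$ and depth $O(\log N)$. By Lemma 6, a $J$-fold repetition with $J=N^{O(1)}$ is normal of depth $O(\log^2N)$. Form the new list by placing each vector in each one of the $J$ copies, with zeros elsewhere. Its second moment is at most $I/(JN)$, and the distribution of its inner product with a codeword is unchanged. ∎

## Appendix C. Proof of Proposition 5

By symmetrization and contraction, it suffices to bound the Rademacher average of $\|X_iw-y_i\|_p$ over $w\in\mathbb B^d$. Fix $\epsilon\in(0,1]$.

For $p=2$, replace the norm by $(\epsilon^2+\|X_iw-y_i\|^2)^{1/2}$, at a cost of $\epsilon$. Since $\|X_iw-y_i\|\ge\|y_i\|-1$, this is a $(2/\epsilon)$-Lipschitz function of
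$$\frac{w^\top X_i^\top X_iw-2\langle X_i^\top y_i,w\rangle}{1+\|y_i\|}.$$
By the matrix Khintchine inequality, the quadratic part has Rademacher average $O(\sqrt{\log(2d)/n})$. The linear part has Rademacher average at most $2/\sqrt n$. Contraction gives the bound $O\big(\epsilon+\epsilon^{-1}\sqrt{\log(2d)/n}\big)$.

For $p=\infty$, every row has norm at most $1$. We use the perceptron covering argument of Zhang (2002). Given $w$, start from $\hat w=0$. While some row $a$ in the sample has $|\langle a,w-\hat w\rangle|>\epsilon$, add $\pm\epsilon a$ to $\hat w$, with the sign of that inner product. Each update lowers $\|w-\hat w\|^2$ by at least $\epsilon^2$. So at most $(2Mn+1)^{1/\epsilon^2}$ points approximate all $n$ losses to within $\epsilon$. Massart's lemma gives the bound $O\big(\epsilon+\epsilon^{-1}\sqrt{\log(2Mn)/n}\big)$.

Optimizing $\epsilon$ proves both claims. ∎

## References

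- S. Aaronson. PDQP/qpoly = ALL. *Quantum Information and Computation*, 2018.
- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. *NeurIPS*, 2023.
- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017. Theorem numbers refer to arXiv:1609.06355.
- M. Brudnak. Vector-valued support vector regression. *IJCNN*, 2006.
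- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 2012.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
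- Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SODA*, 2020.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- R. Raz. Quantum information and the PCP theorem. *Algorithmica*, 2009.
- M. Schliserman, T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274, 2024.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- B. Taskar, C. Guestrin, D. Koller. Max-margin Markov networks. *NeurIPS*, 2003.
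- S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
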